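# A rate-optimal method to track base rates in official statistics, and the sharp threshold at which drift helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical institute that publishes a time series of base rates often has one small labelled test set and a large archive of unlabelled populations. We determine, up to constant factors, the minimax mean squared error for the current base rate and for its change when the classifier must also be learned from these data. We assume two classes under prior probability shift, independent units, and $k$ features with covariance at most the identity. The class means are at least $\varepsilon\le1$ apart, the initial base rate is bounded away from 0 and 1, and its change is at most $1/2$. The archive holds $T$ populations of $N$ units, whose base rates have a sum of squared deviations of at least $S\le T/20$.

The minimax error has a sharp threshold at $NS\varepsilon^2=\sqrt{kT}$. At any fixed relative distance below it, the archive improves the error by at most a constant factor. At any fixed relative distance above it, the archive is worth $NS$ labelled units for learning the classifier, provided that $N$ is at least logarithmic in $\min(k,T)$. Across the threshold, the error can fall from order one to the parametric rate. A single extension of the mixed estimator of Kloos, truncated to the admissible range, attains both rates.

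Keywords: Misclassification bias, quantification, prior probability shift, official statistics, minimax estimation, phase transition

## 1. Introduction

National statistical institutes increasingly use machine learning to estimate the proportion of a population that belongs to a class, the *base rate*. Counting predicted labels leads to misclassification bias, and correcting that bias requires a labelled test set. Labels are expensive, so one test set often has to serve a whole time series.

Consider the example from [1], in which the share of houses with solar panels is estimated from images. Suppose that each image is summarized by thousands of features and that only a thousand images have been labelled. The institute also holds ten years of unlabelled images, during which the share has changed. If the appearance of each class is stable, then the monthly feature averages move along the direction that separates the classes. The drift that makes the test set outdated therefore also carries information about the classifier. How accurately can the series be estimated from all these data, and when does the archive make a difference?

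For a given binary classifier, correction methods were compared under a fixed base rate in [2] and under prior probability shift in [3]. Kloos [1] then introduced the *mixed estimator*, which adds an estimate of the change to an estimate of the initial level. Its variance contains a term that grows with the square of the change, and Kloos asked for combinations that keep both bias and variance consistently low.

Optimality results are available for one target population. Vaz, Izbicki and Stern [4] found the minimax order in the two sample sizes for a fixed score and separation, and Chow [5] studied asymptotic efficiency. Methods for online label shift [6,7] exploit regularity of the base rate in time, with a classifier learned from labelled data. The closest results that include the cost of learning the classifier concern likelihood-free testing [8,9]. They show a trade-off between labelled and unlabelled sample sizes, again for one target population. It is also known that several unlabelled mixtures can reveal their components under identifiability conditions [10,11], and minimax rates for the component densities are given in [12]. To our knowledge, the minimax error for a base rate, given one test set and an archive, has not been determined.

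Our main contribution is to determine this error, without logarithmic factors, jointly in the sample sizes, the number of features, the length of the archive, the class separation, the current change and the past drift. Theorem 2 gives the precise ranges. The value of the archive changes abruptly at a threshold whose constant we find exactly. We also construct an estimator that works down to this threshold under a covariance bound alone.

Section 2 describes the model. Section 3 presents the estimator, the theorems and three examples. Section 4 concludes, and the Appendix contains all proofs.

## 2. Model under prior probability shift

Each unit has a class $Y\in\{0,1\}$ and a feature vector $X\in\mathbb R^k$. The features may be classifier outputs, category indicators or an embedding. Given $Y=i$, the vector $X$ has an unknown distribution $F_i$ with mean $\mu_i$. Prior probability shift means that $F_0$ and $F_1$ are the same in all populations. We observe the following units, all drawn independently:

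- a test set of $n\ge3$ labelled units with base rate $\alpha$;
- an initial population $U$ with base rate $\alpha$ and a current population $U'$ with base rate $\alpha'$, each of $N\ge2$ unlabelled units;
- an archive of $T\ge2$ further populations with base rates $\alpha_1,\dots,\alpha_T$, each of $N$ unlabelled units.

All base rates are unknown class probabilities, and they need not vary smoothly in time. We want to estimate the level $\alpha'$ and the change $\delta=\alpha'-\alpha$. To estimate a whole series, each period can serve as $U'$ in turn, with the other periods as the archive.

Throughout, we assume that the covariance matrix of $X$ is at most the identity in each population. We also assume that $\alpha_{\min}\le\alpha\le1-\alpha_{\min}$ for a fixed $\alpha_{\min}\in(0,1/4]$. Write $v=\mu_1-\mu_0$ and $\bar\alpha=T^{-1}\sum_t\alpha_t$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathcal P(\varepsilon,\Delta,S)$ be the set of models with

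$$\|v\|\ge\varepsilon,\qquad|\delta|\le\Delta,\qquad\sum_{t=1}^T(\alpha_t-\bar\alpha)^2\ge S. \tag{1}$$

We call the last sum the *drift*. The minimax mean squared error (MSE) for the change is

$$R=\inf_{\tilde\delta}\ \sup_{\mathcal P(\varepsilon,\Delta,S)}E(\tilde\delta-\delta)^2,$$

where the infimum is over all estimators. We define $R'$ in the same way for the level $\alpha'$.

A fixed binary classifier corresponds to $k=1$. If $X$ is its output, then $v=p_{00}+p_{11}-1$, where $p_{ii}$ is the probability of classifying a unit of class $i$ correctly. The mixed estimator of [1] is

$$\hat\alpha_c+\frac{\bar X'-\bar X}{\hat p_{00}+\hat p_{11}-1}, \tag{2}$$

where $\hat\alpha_c$ is the calibration estimator of $\alpha$, and $\bar X,\bar X'$ are the means in $U,U'$. For general $k$, the difference $\bar X'-\bar X$ still has expectation $\delta v$, but the direction of $v$ must now be learned.

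The results are expressed through

$$r(m)=\frac1{\varepsilon^2}\left(\frac1N+\frac{\Delta^2}{n}\right)\left(1+\frac{k}{m\varepsilon^2}\right) \tag{3}$$

and

$$m_0=n+N\Delta^2,\qquad m_1=m_0+NS,\qquad\kappa=\frac{NS\varepsilon^2}{\sqrt{kT}}. \tag{4}$$

The last factor in Eq. (3) is the cost of learning the direction of $v$ from an effective sample of size $m$. Table 1 shows what each source contributes to $m$.

**Table 1.** Contributions to the effective sample size under the conditions of Theorem 2

| Source | Contribution |
|---|---|
| Test set | $n$ |
| Difference between $U'$ and $U$ | $N\Delta^2$ |
| Archive with $\kappa\le1-\gamma$ | $0$ |
| Archive with $\kappa\ge1+\gamma$ | $NS$ |

The margin $\gamma\in(0,1)$ is fixed and may be arbitrarily small. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive constants depending only on $\gamma$ and $\alpha_{\min}$.

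## 3. Archive estimator

We first extract information about $v$ from the archive. Put

$$d=\min(k,T),\qquad J=\lceil(2/\gamma)\log d\rceil,\qquad L=2J+1,\qquad B=\lceil8L/\gamma\rceil.$$

Divide every archive population into $B$ batches of $\lfloor N/B\rfloor$ units. For batch $b$, form the $k\times T$ matrix whose columns are the $T$ batch means. Subtract the average column from each column, and call the result $W_b$. Define

$$Q=\text{the average of }\ W_{b_1}W_{b_2}^\top W_{b_3}W_{b_4}^\top\cdots\ \text{ over all sequences of distinct batches}. \tag{5}$$

The product has $2J+1$ factors if $T\le k$ and $2J$ factors if $T>k$, so $Q$ is a $k\times d$ matrix. An empty product is the identity, and we set $Q=0$ if $N<B$. Equation (5) is an unbiased version of the power method. Our guarantee for it requires

$$N\ge8B/\gamma, \tag{6}$$

where the right-hand side is of order $\log(2d)$.

**Lemma 1.** Suppose that $\|v\|=\varepsilon$, that the drift equals $S$, that $\kappa\ge1+\gamma$ and that Eq. (6) holds. Put $\bar v=v/\varepsilon$. There are a nonrandom number $c>0$ and a nonrandom unit vector $e\in\mathbb R^d$ such that

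$$E\|Q/c\|^2+\sqrt k\,E\left(\bar v^\top Qe/c-1\right)^2\lesssim1+\frac{k}{NS\varepsilon^2}. \tag{7}$$

For a rank-one matrix in Gaussian noise, $\kappa=1$ is the spectral threshold associated with Baik, Ben Arous and Péché [13]; see [14] for very unequal dimensions. Ding, Hopkins and Steurer [15] reached the corresponding threshold for one symmetric matrix with independent entries of finite variance, using self-avoiding walks. Products over distinct observations were used for spectrum estimation in [16]. Equation (5) builds on both ideas. Our analysis needs logarithmically many independent batches. In return, it allows dependent entries, any aspect ratio, and signals concentrated on a few features or periods.

Next, we combine the three sources. Divide the test set into three parts of size $\lfloor n/3\rfloor$. In each part, subtract the mean of class 0 from the mean of class 1, using zero if a class is absent. This gives $\hat v_0,\hat v_1,\hat v_2$. Divide $U$ and $U'$ into halves of size $\lfloor N/2\rfloor$, which gives two independent differences of means $y_0$ and $y$, both with expectation $\delta v$. Put

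$$Q_1=\hat v_0,\qquad Q_2=y_0,\qquad Q_3=Q,\qquad A=\sum_{i:\,Q_i\ne0}\frac{Q_iQ_i^\top}{\|Q_i\|^2}.$$

Let $\hat v$ be whichever of $\hat v_1,\hat v_2$ has the larger value of $\hat v_i^\top A\hat v_i$. The *archive estimator* is

$$\hat\delta=\frac{\hat v^\top Ay}{\hat v^\top A\hat v+1/n},\qquad\hat\alpha'=\hat\alpha+\hat\delta, \tag{8}$$

where $\hat\alpha$ is the fraction of class 1 in the test set. Like Eq. (2), it adds a corrected change to an initial level. It does not use $\varepsilon$, $\Delta$ or $S$.

**Theorem 1.** Let $\varepsilon>0$ and $\Delta,S\ge0$. For every model in $\mathcal P(\varepsilon,\Delta,S)$,

$$E(\hat\delta-\delta)^2\lesssim r(m_0).$$

If $\kappa\ge1+\gamma$ and Eq. (6) holds, then

$$E(\hat\delta-\delta)^2\lesssim r(m_1).$$

The same bounds hold for the MSE of $\hat\alpha'$ with $1/n$ added.

Our main result shows that neither the rates nor the threshold can be improved.

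**Theorem 2.** Let $0<\varepsilon\le1$, $0<\Delta\le1/2$ and $0\le S\le T/20$. Then

$$R\asymp\begin{cases}\min\{\Delta^2,\ r(m_0)\}&\text{if }\kappa\le1-\gamma,\\[2pt] \min\{\Delta^2,\ r(m_1)\}&\text{if }\kappa\ge1+\gamma\text{ and Eq. (6) holds.}\end{cases} \tag{9}$$

For every $\kappa$, and without Eq. (6),

$$\min\{\Delta^2,r(m_1)\}\lesssim R\lesssim\min\{\Delta^2,r(m_0)\}. \tag{10}$$

The same statements hold for $R'$ with $1/n$ added to each minimum. The upper bounds are attained by Eq. (8) after truncating $\hat\delta$ to $[-\Delta,\Delta]$.

When the current change is as large as a typical past fluctuation, a single formula covers all values of $\kappa$.

**Corollary 1.** If $0<\varepsilon\le1$, $0<\Delta^2\le1/20$, $S=T\Delta^2$ and Eq. (6) holds, then $R\asymp\min\{\Delta^2,r(m_1)\}$.

The rates also apply when no features are specified in advance.

**Corollary 2.** Suppose instead that observations lie in $[0,1]^p$. Assume that the class densities have $\beta$-Hölder norm (including the supremum norm) at most $H\ge2$ and are at least $\varepsilon$ apart in $L^2$. Put $k=\varepsilon^{-p/\beta}$. For sufficiently small $\varepsilon$, the bounds on $R$ and $R'$ in Theorem 2 hold with the two conditions in Eq. (9) replaced by $\kappa\le C^{-1}$ and by $\kappa\ge C$, $N\ge C\log(2d)$, respectively. All constants depend only on $p,\beta,H$ and $\alpha_{\min}$.

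The proofs are given in the Appendix.

Below the threshold, the relevant rate is

$$r(m_0)=\frac1{N\varepsilon^2}+\frac{\Delta^2}{n\varepsilon^2}+\frac{k}{nN\varepsilon^4}. \tag{11}$$

The first term is sampling noise in the populations. The second is the growth in variance found in [1], which is therefore unavoidable. The third is the estimation counterpart of the trade-off in [8,9]. Above the threshold, the archive multiplies this third term by $m_0/m_1$ and leaves the others unchanged. We illustrate this with three examples.

The first example shows the size of the jump. Take $\varepsilon=1$, $\Delta=1/2$, $N=n$ and $k=T=n^2$, and let $n$ grow. Then $\kappa=S/n$. If $S=0.99n$, we have $R'\asymp1$, so no method estimates the base rate consistently over the class. If $S=1.01n$, we have $R'\asymp1/n$, the order obtained from a fresh test set of the current population.

The second example shows that a faster-moving series can be easier to estimate. Take $\varepsilon=1$, $n=T^2$, $k=T^3$, $N\ge20T^2$ and $S=T\Delta^2$, with $T$ large. By Corollary 1, $R\asymp T/N$ when $\Delta^2=T/N$, whereas $R\asymp1/N$ when $\Delta^2=T^2/N$. Multiplying all movements by $\sqrt T$ thus divides the minimax MSE by a factor of order $T$.

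The third example uses the sample sizes of [1], namely $n=1{,}000$ and $N=3\times10^5$. Take $k=10^4$, $\varepsilon=0.5$, $\Delta=0.01$ and $T=120$. If past base rates have standard deviation $0.01$, then $\kappa\approx0.82$ and the last factor in Eq. (3) is about 40. If the standard deviation is $0.02$, then $\kappa\approx3.3$, the archive contributes $NS=14{,}400$, and the factor is about 3.6. These numbers evaluate the rate formula and leave out the constants in Theorem 2.

## 4. Conclusion and discussion

Within the model and ranges of Theorem 2, we have determined the best order of accuracy for a base rate estimated from one test set and an unlabelled archive. The form of the mixed estimator, an initial level plus a corrected change, suffices to reach it. Labels remain necessary to fix the level and the scale of the series, which accounts for the terms $1/n$ and $\Delta^2/(n\varepsilon^2)$. For learning the classifier, drift can take their place once it passes the threshold.

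The result has several limits. The lower bounds concern the worst case, so additional structure such as sparsity may make an archive useful below the threshold. Near $\kappa=1$, we have only Eq. (10) and Corollary 1. The matrix $Q$ can be computed with $O(B2^B)$ matrix products, by storing for each subset of batches the sum of the products over its orderings. This takes polynomial time for fixed $\gamma$, but the exponent is large. We have not optimized the constants or run simulations.

Useful next steps would be a faster estimator with the same guarantee, an extension to more than two classes, and a version for panels in which the same units return in every period.

## Appendix

We first establish three tools. We then analyse the archive estimator and finish with the lower bounds.

### Preliminaries

Let $Z$ be a matrix of distinct indeterminates. For a real polynomial $P=\sum_\nu c_\nu Z^\nu$ in its entries, written with multi-indices, define

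$$\|P\|_*^2=\sum_\nu\nu!\,c_\nu^2.$$

This is the Bargmann–Fock norm [17]. In its inner product, multiplication by a variable is adjoint to differentiation with respect to that variable, as one checks on monomials. For vectors and matrices of polynomials, we add the squared norms of the entries.

**Lemma 2.** Let $W_1,\dots,W_B$ be i.i.d. random matrices with mean $M$ and with covariance, as vectors, at most $\sigma^2I$. Let $\Phi$ be a real multilinear form in $\ell\le L<B$ matrices, and put $P(W)=\Phi(W,\dots,W)$. Let $\hat P$ be the average of $\Phi(W_{b_1},\dots,W_{b_\ell})$ over distinct indices. Then, for every real $x$,

$$E(\hat P-x)^2\le\|P(M+\lambda Z)-x\|_*^2,\qquad\lambda^2=\frac{\sigma^2}{B-L}.$$

*Proof.* We use the Hoeffding decomposition [18]. Write $P(M+Z)=\sum_\nu c_\nu Z^\nu$, and let $\Phi_j$ be the symmetric $j$-linear form of its part of degree $j$. The coefficient array of $\Phi_j$ contains the value $c_\nu\nu!/j!$ in $j!/\nu!$ positions. Hence $j!\|\Phi_j\|^2=\sum_{|\nu|=j}\nu!c_\nu^2$. By multilinearity,

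$$\hat P=P(M)+\sum_{j=1}^{\ell}\binom Bj^{-1}\sum_{b_1<\dots<b_j}\Phi_j(W_{b_1}-M,\dots,W_{b_j}-M).$$

The summands are centred, and those with different index sets are uncorrelated. By independence, a summand of order $j$ has second moment at most $\sigma^{2j}\|\Phi_j\|^2$. Since $\binom Bj\ge(B-L)^j/j!$, the terms of order $j$ contribute at most $\lambda^{2j}\sum_{|\nu|=j}\nu!c_\nu^2$. Summing over $j$ and adding $(P(M)-x)^2$ proves the claim. ∎

**Lemma 3.** Let $Z$ have $p$ rows, let $x$ be a vector of polynomials of degree at most $\ell$, and let $g\in\mathbb R^p$ be a unit vector. Then

$$\|g^\top Zx\|_*^2\le(1+\ell)\|x\|_*^2,\qquad\|Zx\|_*^2\le(p+\ell)\|x\|_*^2.$$

*Proof.* Put $z_j=\sum_ig_iZ_{ij}$ and $\partial_j=\sum_ig_i\,\partial/\partial Z_{ij}$. As operators, $\partial_jz_{j'}=z_{j'}\partial_j+1\{j=j'\}$. Adjointness and the Cauchy–Schwarz inequality give

$$\Big\|\sum_jz_jx_j\Big\|_*^2=\|x\|_*^2+\sum_{j,j'}\langle\partial_{j'}x_j,\partial_jx_{j'}\rangle_*\le\|x\|_*^2+\sum_{j,j'}\|\partial_{j'}x_j\|_*^2.$$

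Let $g$ run through an orthonormal basis containing the given vector. The last sums then add up to

$$\sum_j\Big\langle x_j,\sum_{i,j'}Z_{ij'}\frac{\partial x_j}{\partial Z_{ij'}}\Big\rangle_*\le\ell\|x\|_*^2,$$

because the inner operator multiplies each monomial by its degree. Both claims follow. ∎

The third tool is the information-percolation bound of [19,20]. We include a proof of the case that we need.

**Lemma 4.** Consider a finite multigraph with a root $o$. Let $s_o=1$, and give all other vertices independent uniform signs. Each edge $\{i,j\}$ carries a $\pm1$ observation with conditional mean $\rho s_is_j$, where $\rho$ may depend on the edge. Suppose that the observations are independent given the signs. Open each edge independently with probability $\rho^2$. Then, for every vertex $w$,

$$E\big[E(s_w\mid\text{observations})^2\big]\le P(\text{an open path joins }w\text{ to }o).$$

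*Proof.* Take one edge, with observation $\xi$, and put $\pi=s_is_j$. Conditionally on all other observations, $\operatorname{Cov}(s_w,\xi)=\rho\operatorname{Cov}(s_w,\pi)$ and $V(\xi)=1-\rho^2(E\pi)^2\ge V(\pi)$. Regression on a binary variable is linear, so

$$V\big(E[s_w\mid\xi]\big)=\frac{\operatorname{Cov}(s_w,\xi)^2}{V(\xi)}\le\rho^2\,V\big(E[s_w\mid\pi]\big),$$

with $0/0=0$. Thus the left-hand side of the lemma does not decrease if we replace $\xi$ by an observation that reveals $\pi$ with probability $\rho^2$ and otherwise reveals nothing. Make this replacement for each edge in turn. At the end, $s_w$ is known if revealed edges join $w$ to $o$. Otherwise its posterior mean is zero, by flipping all signs in its component. ∎

### Archive estimator

**Proof of Lemma 1.** *Step 1: reduction to polynomials.* Put $u=(\alpha_t-\bar\alpha)_{t\le T}$ and $D=\max(k,T)$. The matrices $W_b$ are i.i.d. with mean $M=vu^\top$, and $\|M\|^2=S\varepsilon^2$. Before centring, their columns are independent with covariance at most $I/\lfloor N/B\rfloor$. Centring is an orthogonal projection, so Lemma 2 applies with $\lambda^{-2}=\lfloor N/B\rfloor(B-L)$.

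By Eq. (6) and the choice of $B$, we have $\lambda^{-2}\ge N(1-\gamma/8)^2$. Hence $\theta=\|M\|/\lambda$ satisfies

$$\theta^2\ge(1-\gamma/4)NS\varepsilon^2\ge(1+\gamma/2)\sqrt{dD}. \tag{12}$$

Let $F$ be $(M+\lambda Z)/\|M\|$ if $T\le k$, and its transpose otherwise. After renaming the indeterminates, $F$ is the $D\times d$ matrix

$$F=fe^\top+Z/\theta$$

with unit vectors $f$ and $e$. Here $f=\bar v$ if $T\le k$, and $e=\bar v$ if $T>k$. Let $c=\|M\|^\ell$, where $\ell$ is the number of factors in Eq. (5). Put $P=F(F^\top F)^J$ if $T\le k$, and $P=(F^\top F)^J$ otherwise. Lemma 2 gives

$$E\|Q/c\|^2\le\|P\|_*^2,\qquad E(\bar v^\top Qe/c-1)^2\le\|\bar v^\top Pe-1\|_*^2. \tag{13}$$

*Step 2: a recursion.* For a constant unit vector $x_0\in\mathbb R^d$, define

$$x_j=(F^\top F)^jx_0,\qquad q_j=\|x_j\|_*,\qquad a_j=\|e^\top x_j\|_*\le q_j.$$

The degree of $x_j$ is at most $2j$, and

$$x_{j+1}=e\,e^\top x_j+\frac{e\,f^\top Zx_j}{\theta}+\frac{Z^\top f\,e^\top x_j}{\theta}+\frac{Z^\top Zx_j}{\theta^2}.$$

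Put $\zeta=1/\theta+\sqrt{D+L}/\theta^2$. Since $L\lesssim d$, Eq. (12) gives $\zeta\lesssim d^{-1/2}$. Applying Lemma 3 to $Z$ and $Z^\top$, we obtain for $j<J$

$$\|e^\top x_{j+1}-e^\top x_j\|_*\le2\sqrt{2j+2}\,\zeta q_j, \tag{14}$$

$$q_{j+1}\le\left(1+\frac{\sqrt{d+L}}\theta\right)a_j+\left(\frac{\sqrt L}\theta+\frac{\sqrt{(d+L)(D+L)}}{\theta^2}\right)q_j. \tag{15}$$

We claim that

$$\max_{j\le J}q_j\lesssim1,\qquad q_J\lesssim a_0+d^{-1/2}. \tag{16}$$

If $d$ is bounded by a constant depending on $\gamma$, then so are $J$ and the coefficients in Eq. (15), and the claim is immediate. We may therefore take $d$ large.

By Eq. (12), the first coefficient in Eq. (15) is then at most 2. The second is at most

$$\sqrt{L/d}+\frac{1+L/d}{1+\gamma/2}\le\varrho:=1-\gamma/4.$$

With $a=\max_{j\le J}a_j$, it follows that $q_j\le\varrho^j+8a/\gamma$. Substituting this in Eq. (14) and summing gives

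$$a\le a_0+C\zeta+CL^{3/2}\zeta a,$$

where $C$ depends only on $\gamma$. For large $d$ we have $CL^{3/2}\zeta\le1/2$, so $a\lesssim a_0+d^{-1/2}$. Since $\varrho^J\le\exp(-\gamma J/4)\le d^{-1/2}$, Eq. (16) follows.

*Step 3: the two moments.* Let $x_0$ run through an orthonormal basis of $\mathbb R^d$. The values $a_0^2$ sum to one, so Eq. (16) gives $\|(F^\top F)^J\|_*^2\lesssim1$. For $x_0=e$, Eqs (14) and (16) give $\|e^\top x_J-1\|_*\lesssim L^{3/2}\zeta$.

If $T>k$, then $d=k$ and $\sqrt kL^3\zeta^2\lesssim L^3/\sqrt d\lesssim1$. Together with Eq. (13), this proves Eq. (7).

If $T\le k$, one more application of Lemma 3 gives

$$\|P\|_*\le\big(1+\sqrt{k+L}/\theta\big)\|(F^\top F)^J\|_*,\qquad\|f^\top Fx_J-e^\top x_J\|_*\le\sqrt L\,q_J/\theta.$$

Hence $\|P\|_*^2\lesssim1+k/\theta^2$, and

$$\sqrt k\,\|\bar v^\top Pe-1\|_*^2\lesssim\sqrt kL^3\zeta^2\lesssim L^3\frac{\sqrt k}{\theta^2}\left(1+\frac k{\theta^2}\right)\le\frac{L^3}{\sqrt d}\left(1+\frac k{\theta^2}\right).$$

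Equations (12) and (13) complete the proof. ∎

**Proof of Theorem 1.** Both $r(m_0)$ and $r(m_1)$ are nondecreasing in $\Delta$ and nonincreasing in $\varepsilon$ and $S$. This follows from Eq. (11), whose last term is multiplied by $m_0/m_1$ in $r(m_1)$. We may therefore assume equality throughout Eq. (1), which can only increase $\kappa$.

*Step 1: second moments.* Let $\Sigma_i$ be the covariance of $F_i$. Our assumption gives

$$\alpha\Sigma_1+(1-\alpha)\Sigma_0+\alpha(1-\alpha)vv^\top\preceq I.$$

Thus $\Sigma_0$, $\Sigma_1$ and $vv^\top$ are bounded by a constant times $I$. The number $n_i$ of units of class $i$ in one part of the test set is binomial, so $E[1/(n_i+1)]\lesssim1/n$. Hence $P(n_i=0)$ and $E[1\{n_i>0\}/n_i]$ are both $\lesssim1/n$. Conditioning on the labels yields

$$E(\hat v_i-v)(\hat v_i-v)^\top\preceq\frac CnI.\quad\text{Also,}\quad E(y-\delta v)(y-\delta v)^\top\preceq\frac6NI, \tag{17}$$

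and the second bound holds for $y_0$ as well.

*Step 2: the error given $A$.* The matrix $A$ is independent of $(\hat v_1,\hat v_2,y)$ and has trace at most 3. Condition on $A$, and write $\|x\|_A^2=x^\top Ax$. Put

$$w=\|v\|_A,\qquad\hat w=\|\hat v\|_A,\qquad z_0=\|y-\delta v\|_A,\qquad z_i=\|\hat v_i-v\|_A\quad(i=1,2).$$

The variables $z_0,z_1,z_2$ are independent, with $Ez_0^2\lesssim1/N$ and $Ez_1^2,Ez_2^2\lesssim1/n$. We show that

$$E[(\hat\delta-\delta)^2\mid A]\lesssim\left(\frac1N+\frac{\delta^2}n\right)\min(n,w^{-2}). \tag{18}$$

Since $\hat w^2+1/n\ge2\hat w/\sqrt n$, we always have $|\hat\delta|\le\sqrt n\,\|y\|_A/2$. Therefore

$$(\hat\delta-\delta)^2\lesssim\delta^2(1+nw^2)+nz_0^2. \tag{19}$$

This proves Eq. (18) if $nw^2\le1$.

Suppose that $nw^2>1$. The event $\hat w<w/2$ is independent of $z_0$. It forces both $z_1>w/2$ and $z_2>w/2$, so its probability is $\lesssim(nw^2)^{-2}$. By Eq. (19), its contribution is within the bound (18). On the complementary event,

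$$|\hat\delta-\delta|=\frac{|\hat v^\top A(y-\delta\hat v)-\delta/n|}{\hat w^2+1/n}\le\frac2w\Big(z_0+|\delta|(z_1+z_2+n^{-1/2})\Big).$$

Squaring and taking expectations proves Eq. (18).

*Step 3: the three sources.* It remains to bound $\Psi=E\min(n,w^{-2})$. We have $w\ge w_i:=\|Q_i^\top v\|/\|Q_i\|$, with $w_i=0$ if $Q_i=0$. For a unit vector $e_i$ and a number $c_i\ne0$,

$$w_i^{-2}\le4\|Q_i/c_i\|^2/\varepsilon^2\quad\text{on the event}\quad\mathcal E_i=\{\bar v^\top Q_ie_i/c_i\ge1/2\}.$$

For $i=1$, take $e_1=1$ and $c_1=\varepsilon$. Equation (17) gives $P(\mathcal E_1^c)\lesssim1/(n\varepsilon^2)$ and $E\|Q_1/c_1\|^2\lesssim1+k/(n\varepsilon^2)$. Thus

$$\Psi\le\Psi_1:=E\min(n,w_1^{-2})\lesssim\frac1{\varepsilon^2}\left(1+\frac k{n\varepsilon^2}\right).$$

We also have $\Psi_1\le n$. Distinguishing whether $n\varepsilon^2\le\sqrt k$ shows that $\Psi_1\lesssim\sqrt k/\varepsilon^2$.

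For $i=2$, suppose that $N\delta^2\ge n$, and take $e_2=1$ and $c_2=\delta\varepsilon$. Then $P(\mathcal E_2^c)\lesssim1/(N\delta^2\varepsilon^2)\le1/(n\varepsilon^2)$. The same argument gives $\Psi\lesssim\varepsilon^{-2}\big(1+k/(N\delta^2\varepsilon^2)\big)$.

For $i=3$, suppose that Lemma 1 applies, and take $e_3$ and $c_3$ from that lemma. The archive is independent of the test set, so Markov's inequality and Eq. (7) give

$$\Psi\le\frac4{\varepsilon^2}E\|Q/c_3\|^2+P(\mathcal E_3^c)\Psi_1\lesssim\frac1{\varepsilon^2}\left(1+\frac k{NS\varepsilon^2}\right).$$

The smallest applicable bound proves the claims for $\hat\delta$, because $\max(n,N\delta^2)\ge m_0/2$ and $\max(n,N\delta^2,NS)\ge m_1/3$. The claims for $\hat\alpha'$ follow from $E(\hat\alpha-\alpha)^2\le1/(4n)$. ∎

### Minimax error

**Proof of Theorem 2.** Truncation to $[-\Delta,\Delta]$ does not increase the error and bounds its square by $4\Delta^2$. The upper bounds therefore follow from Theorem 1.

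For the lower bounds, we use paired categories with random signs, as in [21]. A unit falls in a uniform cell $K\in\{1,\dots,k\}$, independently of $Y$, and shows a sign $\xi\in\{-1,1\}$ with

$$E[\xi\mid Y,K]=(Y-\alpha)\,\eta\,s_K. \tag{20}$$

Here $s_1,\dots,s_k$ are signs, $\varepsilon\le\eta\le1.4\varepsilon$ and $0.5\le\alpha\le0.6$. Let $X$ have the entry $\sqrt k\,\xi$ in position $K$ and zeros elsewhere. Then $EXX^\top=I$ in every population, and $\|v\|=\eta$.

A unit from a population with base rate $\alpha+u$ has $E[\xi\mid K]=u\eta s_K$. When $\alpha=1/2$, a test unit reduces to its cell and the sign $(2Y-1)\xi$, which has mean $\eta s_K/2$. The label itself is independent of these.

In Steps 1–3, we take $\alpha=1/2$ and draw the $s_j$ independently and uniformly. Except in Step 3, the archive has $\alpha_t=\alpha+u_t$ with fixed offsets. Of these, $\lfloor T/2\rfloor$ equal $\tau$, equally many equal $-\tau$, and any remaining offset is zero. We choose $\tau$ so that $\sum_tu_t^2=2S$. Then $\tau^2\le3S/T$, so $\tau<0.4$. Put

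$$\phi=\min(1,m_1\varepsilon^2/k).$$

*Step 1: the sign of the change.* Take $\eta=\varepsilon$ and $\delta=hs_\star$, where $h\le\Delta$ and $s_\star$ is another independent uniform sign. Given the cells of all units, the data have the form of Lemma 4, with vertices $o$, $\star$ and the $k$ cells:

- a test unit joins its cell to $o$, with $\rho=\varepsilon/2$;
- a unit of archive period $t$ joins its cell to $o$, with $\rho=u_t\varepsilon$;
- a unit of $U'$ joins its cell to $\star$, with $\rho=h\varepsilon$.

The units of $U$ carry no information. Averaging over the cells, the expected number of open edges at $\star$ is $Nh^2\varepsilon^2$. The expected number of open paths from $\star$ through one cell to $o$ is $Nh^2\varepsilon^2(n/4+2NS)\varepsilon^2/k$. The connection probability is therefore at most $2Nh^2\varepsilon^2\phi$.

Choose $h^2=\min\{\Delta^2,1/(4N\varepsilon^2\phi)\}$. By Lemma 4, the Bayes risk is

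$$h^2\big(1-E[E(s_\star\mid\text{data})^2]\big)\ge h^2/2.$$

Hence

$$R\gtrsim\min\{\Delta^2,\ 1/(N\varepsilon^2\phi)\}. \tag{21}$$

*Step 2: the size of the change.* For $0<h\le0.4$, consider two hypotheses. Under $H_0$, we take $\eta=\varepsilon$, $\delta=\Delta$ and offsets $u_t$. Under $H_1$, we multiply $\eta$ by $1+h$ and divide $\delta$ and all offsets by $1+h$. Both satisfy Eq. (1), since $(1+h)^2\le2$.

The unlabelled data and the signs $s_j$ have the same joint law under both hypotheses. Under $H_i$, a test sign has mean $\rho_is_K$, where $\rho_0=\varepsilon/2$ and $\rho_1=(1+h)\varepsilon/2\le0.7$.

The Kullback–Leibler divergence between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. Revealing all $s_j$ therefore shows that the divergence between the two data distributions satisfies $\mathrm{KL}\lesssim nh^2\varepsilon^2$.

We improve this bound when $m_1\varepsilon^2\le k$. Reveal the unlabelled data first, and then the test units one at a time. Under $H_i$, the posterior mean of $s_j$ before a given test unit is

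$$g_{ij}=\tanh(\Lambda_j+G_j\operatorname{artanh}\rho_i).$$

Here $G_j$ is the sum of the earlier test signs in cell $j$. The term $\Lambda_j$ is half the log-likelihood ratio for $s_j$ from the unlabelled data, and is the same under both hypotheses. If the next unit falls in cell $j$, its sign has conditional mean $\rho_ig_{ij}$. Since $\tanh$ is 1-Lipschitz,

$$|\rho_1g_{1j}-\rho_0g_{0j}|\lesssim h\varepsilon\big(|g_{0j}|+\varepsilon|G_j|\big).$$

Under $H_0$, apply Lemma 4 with every unit joining its cell to $o$. This gives

$$Eg_{0j}^2\le(n/4+N\Delta^2+2NS)\varepsilon^2/k\le2\phi.$$

Given the signs, $G_j$ is a sum of at most $n$ independent terms with second moment $1/k$ and mean $\rho_0s_j/k$. Thus

$$\varepsilon^2EG_j^2\le n\varepsilon^2/k+(n\varepsilon^2/k)^2\le2\phi.$$

The chain rule now gives $\mathrm{KL}\lesssim nh^2\varepsilon^2\phi$. By the preceding bound, this also holds when $m_1\varepsilon^2>k$.

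Choose $h^2$ as a sufficiently small constant times $\min\{1,1/(n\varepsilon^2\phi)\}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two values of $\delta$ differ by at least $\Delta h/2$, so Le Cam's two-point bound gives

$$R\gtrsim\min\{\Delta^2,\ \Delta^2/(n\varepsilon^2\phi)\}. \tag{22}$$

Equations (21) and (22) prove the lower bound in Eq. (10), and hence the one in the second line of Eq. (9).

*Step 3: below the threshold.* Let $\kappa\le1-\gamma$. First suppose that $T<32/\gamma$, so that $NS\varepsilon^2\lesssim\sqrt k$. If $m_0\varepsilon^2\ge\sqrt k$, then $m_1\lesssim m_0$. Otherwise $n\varepsilon^2\le m_1\varepsilon^2\lesssim\sqrt k$, and

$$r(m_1)\ge\frac{\Delta^2k}{nm_1\varepsilon^4}\gtrsim\Delta^2.$$

In both cases, Eq. (10) gives the required bound.

Now suppose that $T\ge32/\gamma$. The first two terms of Eq. (11) sum to at most $r(m_1)$. By Eq. (10), it therefore suffices to prove

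$$R\gtrsim\min\{\Delta^2,\ k/(nN\varepsilon^4)\}. \tag{23}$$

Use the construction of Step 1 with random offsets $u_t=\tau s'_t$. The $s'_t$ are independent uniform signs, and now $\tau^2=S/(T(1-\gamma/2))\le1/10$. The drift equals $T\tau^2(1-\bar s'^2)$, where $\bar s'$ is the average of these signs. By Markov's inequality, it is less than $S$ with probability at most $2/(\gamma T)\le1/16$.

Each archive period is now a separate vertex with sign $s'_t$. Its units join it to their cells, with $\rho=\tau\varepsilon$. A self-avoiding path from $\star$ to $o$ alternates between $\ell+1$ cells and $\ell$ periods, for some $\ell\ge0$. Its edges come from distinct units. Each such unit falls in the prescribed cell and is open with probability $\rho^2/k$, independently. The expected number of open paths with $\ell$ periods is thus at most

$$k^{\ell+1}T^\ell\cdot\frac{Nh^2\varepsilon^2}{k}\left(\frac{N\tau^2\varepsilon^2}{k}\right)^{2\ell}\frac{n\varepsilon^2}{4k}=\frac{nNh^2\varepsilon^4}{4k}\left(\frac{\kappa}{1-\gamma/2}\right)^{2\ell}.$$

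Since $\kappa/(1-\gamma/2)\le1-\gamma/2$, the sum over $\ell$ is at most $nNh^2\varepsilon^4/(2\gamma k)$. For $h^2=\min\{\Delta^2,\gamma k/(nN\varepsilon^4)\}$, Lemma 4 shows that the Bayes risk is at least $h^2/2$.

It remains to remove the models with insufficient drift. Truncating an estimator to $[-h,h]$ does not increase its loss under this prior and bounds the loss by $4h^2$. Models outside $\mathcal P(\varepsilon,\Delta,S)$ then contribute at most $h^2/4$ to its average risk. Hence $R\ge h^2/4$, which proves Eq. (23).

*Step 4: the level.* In Steps 1–3 we had $\alpha'=1/2+\delta$, so those bounds also hold for $R'$. It remains to show that $R'\gtrsim1/n$.

Fix the signs $s_j$, take $\eta=\varepsilon$ and $\delta=0$, and use the fixed offsets. Compare $\alpha=1/2$ with $\alpha=1/2+h$ in Eq. (20), where $h\le0.1$. The unlabelled data have the same law in both models. Given its cell, a test unit has four possible values $(Y,\xi)$. Their probabilities are bounded away from zero and differ by $O(h)$ between the models. Thus $\mathrm{KL}\lesssim nh^2$. The two-point bound, with $h$ a small multiple of $n^{-1/2}$, completes the proof. ∎

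**Proof of Corollary 1.** For $\kappa\ge1+\gamma$, use Eq. (9). Otherwise $\kappa<2$, and we show that the two sides of Eq. (10) are comparable. If $NS\le n$, then $m_1\le2m_0$. If $NS>n$, then $m_1\le3NS$ and

$$r(m_1)\ge\frac{k}{3N^2S\varepsilon^4}=\frac{\Delta^2}{3\kappa^2}\ge\frac{\Delta^2}{12}.$$

In the latter case, both sides are of order $\Delta^2$. ∎

**Proof of Corollary 2.** Take $\gamma=1/2$. Changing $k$ and $\varepsilon$ by constant factors changes $r(m)$ and $\kappa$ only by constant factors.

For the upper bounds, divide $[0,1]^p$ into equal cubes whose side is a sufficiently small multiple of $\varepsilon^{1/\beta}$. By Taylor's theorem, piecewise polynomials of degree less than $\beta$ approximate the difference of the class densities within $\varepsilon/2$ in $L^2$. Take an orthonormal basis of these piecewise polynomials, divided by $\sqrt H$, as the feature vector. Its dimension is of order $k$, its covariance is at most $I$, and $\|v\|\ge\varepsilon/(2\sqrt H)$. The upper bounds of Theorem 2 apply.

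For the lower bounds, fix a nonzero smooth function $\psi$ supported in $(0,1)^p$, with $\int\psi=0$ and $|\psi|\le1$. Divide the unit cube into $k'$ equal cubes, and let $\psi_j$ be the copy of $\psi$ rescaled to cube $j$ with the same height. Use the family (20) with $k'$ cells and with $\varepsilon/\|\psi\|_2\le1$ in place of $\varepsilon$. Turn each pair $(K,\xi)$ into a point drawn from the density $k'(1+\xi\psi_K)$ on cube $K$. Class $i$ then has density

$$1+(i-\alpha)\eta\sum_js_j\psi_j.$$

The two densities are at $L^2$ distance $\eta\|\psi\|_2\ge\varepsilon$, and their Hölder norms are at most $1+C\varepsilon(k')^{\beta/p}$. For small $\varepsilon$, we can choose $k'\asymp k$ so that this is at most $H$. The transformation does not depend on the unknown parameters. Every estimator for the smooth model therefore gives an estimator for the family (20) with the same risk, and Steps 1–4 apply. ∎
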